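# Non-convergence of Contrastive Divergence for Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive divergence (CD) is the standard method for training restricted Boltzmann machines. Its update is not a gradient, and it is known to cycle when a specially designed regularizer is added. Whether the plain algorithm converges has remained open. We show that it need not. For any number of hidden units, we give an explicit distribution on binary vectors for which the CD iterates can stay bounded, keep away from every fixed point, and alternate forever between almost mutually singular models. The same example works for CD-1 and for every number of Gibbs steps up to an exponential in the dimension. It covers exact and stochastic updates, small weight decay, and random training sets of linear size. With weight decay, the exponential number of Gibbs steps is sharp up to the constant in the exponent.

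**Keywords:** contrastive divergence, restricted Boltzmann machine, biased stochastic approximation, relaxation oscillation

## 1 Introduction

Contrastive divergence (Hinton, 2002) fits a restricted Boltzmann machine (RBM) without evaluating its partition function. The CD-$k$ algorithm is the recursion

$$\theta_{t+1}=\theta_t+\gamma_{t+1}\big\{S(v^0,h^0)-S(v^k,h^k)-\lambda\,(0,W_t,0)\big\}.\tag{1}$$

Here $\theta=(b,W,c)\in\mathbb R^d$ collects the visible biases, weights and hidden biases, $\gamma_t>0$ is the step size, $\lambda\ge0$ is an optional weight decay, and $S(v,h)=(v,vh^\top,h)$. The model is

$$p_\theta(v,h)\propto\exp\langle\theta,S(v,h)\rangle,\qquad v\in\{0,1\}^N,\ h\in\{0,1\}^m.$$

At each iteration, $v^0$ is drawn from a data distribution $p$. The chain $v^0\to h^0\to v^1\to\dots\to v^k\to h^k$ is then generated by block Gibbs sampling under $p_{\theta_t}$. We denote the mean field and the training objective by

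$$F(\theta)=\mathbb E[S(v^0,h^0)-S(v^k,h^k)]-\lambda(0,W,0),\qquad V(\theta)=-\mathbb E_p\log p_\theta(v)+\tfrac\lambda2\|W\|^2 .$$

If $(v^k,h^k)$ were an exact sample from $p_\theta$, we would have $F=-\nabla V$. In practice $k$ is small, and often $k=1$.

The convergence of (1) has been studied for two decades. Yuille (2004) gave sufficient conditions. Carreira-Perpiñán and Hinton (2005) showed that the fixed points of CD generally differ from those of maximum likelihood. They left open whether *exact* CD, the noiseless recursion driven by $F$, converges, and they expected that it does. Sutskever and Tieleman (2010) proved that the CD-1 mean field of a binary RBM is not a gradient, and they constructed an artificial regularizer that makes it cycle. Their construction does not decide the question for the unregularized algorithm or for ordinary weight decay.

This paper answers the question in the negative. We make two contributions.

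1. For every $m\ge1$, we construct a data distribution on which CD-$k$ oscillates forever, for all $1\le k\le\exp(\Omega(N))$. Exact CD (Case 1) oscillates from an open set of initial values. Stochastic CD (Case 2) does so from the same set with probability arbitrarily close to one. Without weight decay, it does so with positive probability from every initial value.
2. We apply this result to finite training sets and to the choice of $k$. The oscillation occurs on typical training sets of size $O(N)$. For fixed $m$ and fixed small weight decay, $\exp(\Theta(N))$ Gibbs steps are necessary and sufficient in the worst case to approach stationarity.

**Notation.** We write $\sigma(x)=1/(1+e^{-x})$ and $\tilde h=(1,h)$, and $\|\cdot\|$ is the Euclidean norm. The parameters of visible unit $i$ form the row $a_i=(b_i,W_{i1},\dots,W_{im})$. The input of hidden unit $j$ is $I_j(v)=c_j+\sum_iW_{ij}v_i$. Given $h$, the $v_i$ are independent with means $\sigma(\langle a_i,\tilde h\rangle)$. Given $v$, the $h_j$ are independent with means $\sigma(I_j(v))$. A dot denotes the derivative along $\dot\theta=F(\theta)$, and $\varphi$ is the flow of this equation.

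## 2 Contrastive Divergence Schemes and Their Non-convergence

Let $N=mn$, and split the visible units into blocks $B_1,\dots,B_m$ of size $n$. Draw $\xi\in[-1,1]$ with density

$$f(\xi)=\tfrac12+5\varepsilon\,\xi(1-\xi^2),$$

and independently draw fair bits $\zeta_2,\dots,\zeta_m\in\{0,1\}$. Set

$$x_1=\tfrac12+\varepsilon\xi,\qquad x_j=\sigma(2\zeta_j-1)\quad(j\ge2).$$

Given these variables, let the $v_i$ be independent, with $v_i\sim\mathrm{Bernoulli}(x_j)$ for $i\in B_j$. Call the law of $v$ $p_\star$. When $m=1$, it describes $n$ tosses of a coin with a small random bias.

Throughout, $m\ge1$ is arbitrary, $0<\varepsilon\le\varepsilon_0(m)$ is sufficiently small, and $n\ge n_0(m,\varepsilon)$ is sufficiently large. Define $D(p,p')=\sup_A|p(A)-p'(A)|$, where $A$ ranges over intersections of at most $m+1$ half-spaces. This is at most the total variation distance. We use three assumptions.

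**A1.** The data and the weight decay satisfy $D(p,p_\star)\le\varepsilon^5$ and $0\le\lambda\le\varepsilon^5$.

**A2.** The number of Gibbs steps satisfies $1\le k\le\exp(\varepsilon^3n)$.

**A3.** The step sizes are non-increasing, $\sum_t\gamma_t=\infty$, and $\gamma_t\log t\to0$.

The basic instance is $p=p_\star$, $\lambda=0$, $k=1$. Assumption A3 includes $\gamma_t\propto t^{-a}$ for every $a\in(0,1]$.

Let $M(\theta)=p_\theta\big(\sum_{i\in B_1}v_i>n/2\big)$. We say that a sequence $(\theta_t)$ **oscillates** if it is bounded and

- $\liminf_t\|F(\theta_t)\|>0$ and $\liminf_t\|\nabla V(\theta_t)\|\ge\varepsilon^3$;
- each of the inequalities $M(\theta_t)<e^{-\varepsilon^3n}$ and $M(\theta_t)>1-e^{-\varepsilon^3n}$ holds infinitely often.

In that case neither the parameters nor the fitted distributions converge. Both theorems below concern a compact set $K\subset\mathbb R^d$ with nonempty interior. It is defined in Section 2.1 and depends only on $(m,\varepsilon,n)$.

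**Case 1. Exact CD.** We begin with the recursion $\theta_{t+1}=\theta_t+\gamma_{t+1}F(\theta_t)$.

> **Theorem 1.** Under A1 and A2, there is $\bar\gamma>0$ such that exact CD oscillates for every $\theta_0\in K$ and all step sizes $\gamma_t\in(0,\bar\gamma]$ with $\sum_t\gamma_t=\infty$.

**Case 2. Stochastic CD.** Sampling noise does not restore convergence.

> **Theorem 2.** Under A1–A3, the recursion (1) has the following properties.
>
> (a) There is $C<\infty$, independent of the step sizes, such that for every $\theta_0\in K$,
> $$\mathbb P\big((\theta_t)\text{ oscillates}\big)\ge1-C\sum_{t\ge1}\exp\Big(-\frac1{C\gamma_t}\Big).$$
> (b) If $\lambda=0$, then $(\theta_t)$ oscillates with positive probability for every $\theta_0\in\mathbb R^d$.

The series in (a) is finite under A3, and it tends to zero as the step sizes are scaled down. Part (a) uses only the mean field and the boundedness of the noise. It therefore also holds with mini-batches, and when the hidden states in $S$ are replaced by their conditional means.

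The oscillation is not caused by misplaced fixed points. For $m=1$, the hidden chain has two states and a second eigenvalue $\chi$ with $|\chi|<1$, so $\dot c=-(1-\chi^k)\partial_cV$. When this vanishes, $h^0$ has the stationary law and $F=-\nabla V$. Hence the fixed points of CD-$k$ are exactly the stationary points of $V$, and the algorithm still fails to approach them.

**Related Studies.** Positive results are available for other models. For fully visible Boltzmann machines, single-site CD-1 is stochastic ascent of the pseudo-likelihood (Hyvärinen, 2006). Jiang et al. (2018) and Glaser et al. (2024) analyze fully observed exponential families with sufficiently many sampling steps. Karakida et al. (2016) study the stability of fixed points for RBMs with Gaussian units.

On the negative side, MacKay (2001) gives models and kernels for which one-step learning misses the maximum likelihood solution. Fischer and Igel (2010) observe experimentally that CD can decrease the likelihood of an RBM. The closest result to ours is the regularized cycle of Sutskever and Tieleman (2010). Our mechanism exploits the uncentered $\{0,1\}$ coding, whose adverse effect on training was pointed out by Cho et al. (2011) and Montavon and Müller (2012).

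### 2.1 Non-convergence Analysis

The lemmas of this section assume A1 and A2, and they are proved in Appendix A. Constants in $O(\cdot)$ depend only on $m$.

Write the average of the rows in the first block, and the hidden biases, as

$$\bar a=\frac1n\sum_{i\in B_1}a_i=4\varepsilon\,(\beta,\omega,y_2,\dots,y_m),\qquad c_1=-2\varepsilon n(1+\varepsilon z),\qquad c_j=n(z_j-1)\quad(j\ge2).$$

We also define reference rows $a_i^\circ$. For $i\in B_1$, let $a_i^\circ=\bar a$. For $i\in B_j$ with $j\ge2$, let $a_i^\circ$ be the constant vector with $\langle a_i^\circ,\tilde h\rangle=2h_j-1$.

For $\omega>1/2$, define $\tau$ by

$$(1+2\varepsilon\tau)\,\omega=1+\varepsilon z.\tag{2}$$

We work in the open set $\mathcal U=\{\omega>1/2,\ |\tau|<9/10\}$. There we put

$$s=\mathbb P(\xi>\tau),\qquad\mu_1=\mathbb E[\xi\mid\xi>\tau],\qquad\mu_0=\mathbb E[\xi\mid\xi\le\tau],$$

$$u=2\beta+1,\qquad\nu=\mu_1-\beta-\omega-\tfrac12\sum_{j\ge2}y_j .$$

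Informally, hidden unit 1 tests whether $\xi>\tau$. The model reconstructs $\xi$ as $\beta$ when this unit is off and as $\beta+\omega$ when it is on. The variable $\nu$ is the mean reconstruction error in the latter case.

Let $K$ be the set of $\theta\in\mathcal U$ that satisfy

- **(K1)** $\|a_i-a_i^\circ\|\le\varepsilon^4$ for all $i$;
- **(K2)** $|y_j|\le\varepsilon^{3/4}$ and $|z_j|\le1/3$ for all $j\ge2$;
- **(K3)** $|\nu|\le\varepsilon^{3/2}$;
- **(K4)** $|u|\le4/5$, $|z|\le1/5$ and $|z-u/10|\le1/6$;
- **(K5)** $\max\{30|z|,\ 60|z+u/3|\}\ge1$.

The last two conditions describe an annulus in the $(u,z)$ plane. Set $K_\pm=K\cap\{\pm u\ge1/20\}$ and $P(u)=u^3-u/3$. The first lemma describes the weights and visible biases, and the second describes the hidden biases.

**Lemma 1.** *On $K$, for some $A(\theta)\ge1/200$,*

$$\dot u=\varepsilon\Big[\frac{1+u}4\big(z-P(u)\big)+O(\varepsilon^{1/2})\Big],\qquad\dot y_j=-\frac{y_j}{16}+O(\varepsilon),\qquad\dot\nu=-\frac{A(\theta)}\varepsilon\,\nu+O(\varepsilon^{3/4}).$$

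*Moreover, $\|a_i-a_i^\circ\|$ has a strictly negative derivative whenever it equals $\varepsilon^4$.*

**Lemma 2.** *On $K$, we have $\dot z=O(\varepsilon^5)$. If $|u|\ge1/20$, then $u\dot z<0$. If $j\ge2$ and $|z_j|=1/3$, then $z_j\dot z_j<0$.*

Thus $(u,z)$ behaves like the relaxation oscillator of van der Pol (1926) and FitzHugh (1961). The fast variable $u$ settles on an outer branch of the cubic $z=P(u)$. The slow variable $z$ carries it to the end of that branch, where it jumps to the other one. The next two lemmas give the consequences for the flow and for the fitted model.

**Lemma 3.** *The set $K$ is compact, has nonempty interior, and contains no zero of $F$. For all $t>0$, $\varphi_t(K)\subset\operatorname{int}K$. There is $T\ge1$ such that every orbit starting in $K$ meets both $K_+$ and $K_-$ during $[0,T]$.*

**Lemma 4.** *We have $\|\nabla V\|>\varepsilon^3$ on $K$, $M<e^{-\varepsilon^3n}$ on $K_+$, and $M>1-e^{-\varepsilon^3n}$ on $K_-$.*

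We pass from the flow to the iterates by the standard tracking argument for stochastic approximation (Benaïm, 1999).

**Proof of Theorem 1.** The probability of a Gibbs path is $p(v^0)$ times finitely many logistic factors with bounded logarithmic derivatives. Hence $F$ is globally Lipschitz, say with constant $\Lambda$. Let $\bar F=\max_K\|F\|$. By Lemmas 3 and 4, we can choose $\eta>0$ with two properties:

- the closed $\eta$-neighborhood of the compact set $\varphi_{[T,T+1]}(K)$ lies in $K$;
- the inequalities of Lemma 4 extend to the closed $2\eta$-neighborhoods of $K$, $K_+$ and $K_-$ respectively, and $F$ has no zero in the first of these.

To cover both cases, write $\theta_{t+1}=\theta_t+\gamma_{t+1}(F(\theta_t)+U_{t+1})$, with all step sizes at most 1. Put $t_0=0$, and let $t_{l+1}$ be the first index with $\sum_{t_l<t\le t_{l+1}}\gamma_t\ge T$. This sum is at most $T+1$. Let $\gamma_*$ be the largest step in this window.

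Suppose that $\theta_{t_l}\in K$, and let $\hat\theta_t$ be its image under the flow at time $\sum_{t_l<i\le t}\gamma_i$. This orbit stays in $K$, so

$$\|\hat\theta_{t+1}-\hat\theta_t-\gamma_{t+1}F(\hat\theta_t)\|\le\Lambda\bar F\gamma_{t+1}^2 .$$

The discrete Gronwall inequality gives

$$\max_{t_l\le t\le t_{l+1}}\|\theta_t-\hat\theta_t\|\le e^{\Lambda(T+1)}\Big\{\Lambda\bar F(T+1)\gamma_*+\max_{t_l<t\le t_{l+1}}\Big\|\sum_{t_l<i\le t}\gamma_iU_i\Big\|\Big\}.\tag{3}$$

Choose $\bar\gamma\le\min\{1,\eta/\bar F\}$ so that the first term contributes at most $\eta/2$ when $\gamma_*\le\bar\gamma$. Call the window *good* if the left side of (3) is at most $\eta$. In a good window, the iterates stay within $\eta$ of $K$, come within $2\eta$ of both $K_+$ and $K_-$, and end in $K$.

For exact CD, $U_t=0$. By induction every window is good, and so the sequence oscillates. ∎

**Proof of Theorem 2.** (a) Now $(U_t)$ is a martingale difference sequence whose coordinates are bounded by 2. Put $\eta'=\eta e^{-\Lambda(T+1)}/2$. Apply the maximal Azuma–Hoeffding inequality to each coordinate. The noise maximum in (3) exceeds $\eta'$ with probability at most

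$$2d\exp\Big(-\frac{\eta'^2}{8d(T+1)\gamma_{t_l+1}}\Big).$$

A union bound over the windows proves the claim when $\gamma_1\le\bar\gamma$. Taking $C\ge\max\{3,1/\bar\gamma\}$ makes the claim trivial otherwise.

(b) Under $p_\star$, a hyperplane has probability at most $\sigma(1)<3/4$. To see this, condition on the latent variables and on all coordinates except one with a nonzero coefficient. By A1, the support of $p$ therefore lies in no hyperplane.

Consider the finite symmetric set

$$\mathcal S=\{S(v,h)-S(v',h'):\ v,v'\in\operatorname{supp}p,\ h,h'\in\{0,1\}^m\}.$$

It spans $\mathbb R^d$. Indeed, suppose that $\langle\theta,S(v,h)\rangle$ is constant over these pairs. Taking $h=0$ gives $b=0$, and taking unit vectors $h$ then gives $W=0$ and $c=0$. Hence there is $\kappa>0$ with $\max_{g\in\mathcal S}\langle g,x\rangle\ge\kappa\|x\|$ for all $x$.

Fix $\theta^\circ\in\operatorname{int}K$. Consider the path that always takes the increment in $\mathcal S$ having the largest inner product with $\theta^\circ-\theta_t$. Along it,

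$$\|\theta_{t+1}-\theta^\circ\|^2\le\|\theta_t-\theta^\circ\|^2-2\kappa\gamma_{t+1}\|\theta_t-\theta^\circ\|+d\gamma_{t+1}^2 .$$

Since $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$, this forces $\liminf_t\|\theta_t-\theta^\circ\|=0$. Every element of $\mathcal S$ occurs with positive probability at each iteration of (1). Thus $\mathbb P(\theta_t\in K)>0$ for arbitrarily large $t$. Apply (a) from such a time, chosen so large that the tail of the series is below $1/C$. ∎

## 3 Applications

### 3.1 Finite Training Sets

In practice, $p$ is the empirical distribution of a training set. Such a distribution is far from $p_\star$ in total variation, but it can still satisfy A1.

> **Corollary 1.** There is $C'=C'(m,\varepsilon)$ with the following property. Let $p$ be the empirical distribution of $J\ge C'N$ independent samples from $p_\star$. With probability at least $1-e^{-N}$, Theorems 1 and 2 apply to $p$ for all $\lambda\le\varepsilon^5$ and all $k\le\exp(\varepsilon^3n)$.

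*Proof.* Intersections of $m+1$ half-spaces in $\mathbb R^N$ have VC dimension $O(N)$ (Blumer et al., 1989). For a class of VC dimension $v$, the expected uniform deviation of the empirical measure is at most a universal constant times $\sqrt{v/J}$ (Devroye and Lugosi, 2001). So $\mathbb E D(p,p_\star)\le\varepsilon^5/2$ when $C'$ is large. The bounded differences inequality then gives $\mathbb P(D(p,p_\star)>\varepsilon^5)\le\exp(-J\varepsilon^{10}/2)\le e^{-N}$. ∎

### 3.2 The Number of Gibbs Steps

The usual remedy for the bias of CD is to increase $k$. The following upper bound shows that the range in A2 has the right exponential order. Let $R_t\in\{0,\dots,t\}$ be independent of the algorithm, with $\mathbb P(R_t=i)\propto\gamma_{i+1}$.

**Proposition 1.** *Let $p$ be arbitrary, $\lambda>0$ and $\delta\in(0,1)$. Put $L=d/4+\lambda$, and let $B\ge1/\lambda$ bound the absolute values of the initial weights. If $\gamma_i\le1/(4L)$ for all $i$ and $k\ge1+e^{NmB}\log(\sqrt d/\delta)$, then*

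$$\mathbb E\|\nabla V(\theta_{R_t})\|^2\le6\delta^2+8\,\frac{V(\theta_0)+dL\sum_{i\le t+1}\gamma_i^2}{\sum_{i\le t+1}\gamma_i}.$$

*Proof.* We use Theorem 1 of Karimi et al. (2019) in the following form. Suppose that $V\ge0$ is $L$-smooth, that $\kappa_0+\kappa_1\langle\nabla V,-F\rangle\ge\|F\|^2$ on a set containing the iterates, and that the martingale noise has conditional second moment at most $\sigma_0^2$. If $\gamma_i\le1/(2\kappa_1L)$, then

$$\mathbb E\|F(\theta_{R_t})\|^2\le2\kappa_0+2\kappa_1\frac{V(\theta_0)+\sigma_0^2L\sum_{i\le t+1}\gamma_i^2}{\sum_{i\le t+1}\gamma_i}.$$

The Hessian of the log-likelihood is a difference of two positive semidefinite matrices of norm at most $d/4$, so $V$ is $L$-smooth. We may take $\sigma_0^2=d$.

Since $(1-\gamma_i\lambda)B+\gamma_i\le B$, all weights remain in $[-B,B]$. As $\log\sigma$ is 1-Lipschitz, it follows that $p_\theta(v\mid h)\ge e^{-NmB}p_\theta(v\mid h')$ for all $v,h,h'$. This Doeblin condition gives

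$$\|F+\nabla V\|\le\sqrt d\,(1-e^{-NmB})^{k-1}\le\delta.$$

We may therefore take $\kappa_0=\delta^2$ and $\kappa_1=2$. Finally, use $\|\nabla V\|^2\le2\|F\|^2+2\delta^2$. ∎

> **Corollary 2.** Let $p=p_\star$, $\lambda=\varepsilon^5$, $\theta_0\in K$ and $\gamma_t=\gamma_1/\sqrt t$. For each $k$ and all sufficiently small $\gamma_1$:
>
> - if $k\le\exp(\varepsilon^3n)$, then $\liminf_t\mathbb E\|\nabla V(\theta_{R_t})\|^2\ge\varepsilon^6/2$;
> - if $k\ge\exp(2m^2\varepsilon^{-5}n)$, then $\limsup_t\mathbb E\|\nabla V(\theta_{R_t})\|^2\le6e^{-2n}$.

The first statement follows from Theorem 2(a), because $R_t\to\infty$ in probability. The second is Proposition 1 with $B=\varepsilon^{-5}$ and $\delta=e^{-n}$.

**Related Studies.** Bounds on the bias of CD-$k$ that decay geometrically in $k$, like the one used above, are due to Bengio and Delalleau (2009) and Fischer and Igel (2011). The new part of Corollary 2 is the lower bound. It is not a consequence of computational hardness: for fixed $m$, the exact gradient is easily computed by summing over the $2^m$ hidden states.

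## 4 Conclusion

We have shown that contrastive divergence can oscillate forever on binary RBMs. This holds with one Gibbs step or exponentially many, with any fixed number of hidden units, and without regularization. The oscillation survives perturbations of the data whose size does not shrink with the dimension.

The example has limits. Its oscillations are exponentially slow in $n$, and the probability in Theorem 2(b) may be very small. It also leaves open whether CD can oscillate when the data come from an RBM with the same architecture as the learner.

## Appendix A. Analysis of the CD Mean Field

We write $o_n(1)$ for a quantity that tends to zero as $n\to\infty$ with $m$ and $\varepsilon$ fixed, uniformly over $\theta\in K$ and over $(p,\lambda,k)$ satisfying A1 and A2. We take $n_0$ large enough that each such quantity is at most $\varepsilon^5$.

### A.1 Useful Lemmas

**Lemma 5.** *Uniformly over $|\tau|<9/10$,*

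$$s=\tfrac{1-\tau}2+O(\varepsilon),\qquad\mu_1=\tfrac{1+\tau}2+O(\varepsilon),\qquad\tfrac{d\mu_1}{d\tau}=\tfrac12+O(\varepsilon),$$

$$\mu_1-\mu_0=1+\varepsilon\big(\tau^3-\tfrac73\tau\big)+O(\varepsilon^2).$$

*On $K$, we have $\omega=1+O(\varepsilon)$, $\tau=u+O(\varepsilon^{3/4})$, and*

$$r:=\mathbb E\xi-\beta-\omega s-\tfrac12\sum_{j\ge2}y_j=\varepsilon\Big[\frac{1+u}2\big(z-P(u)\big)+O(\varepsilon^{1/2})\Big].\tag{4}$$

*Proof.* The first three estimates follow from $f=1/2+O(\varepsilon)$ and $d\mu_1/d\tau=f(\tau)(\mu_1-\tau)/s$.

Let $Y$ be uniform on a subinterval of $[-1,1]$ with center $x$ and half-length $l$. The conditional mean of $\xi$ on that interval is

$$x+10\varepsilon\operatorname{Cov}(Y,Y-Y^3)+O(\varepsilon^2)=x+10\varepsilon\big(l^2/3-x^2l^2-l^4/5\big)+O(\varepsilon^2).$$

Subtract the value for $[-1,\tau]$ from the value for $[\tau,1]$. The differences of $x$, $l^2$, $x^2l^2$ and $l^4$ are $1$, $-\tau$, $0$ and $-\tau(1+\tau^2)/2$, respectively. This gives the formula for $\mu_1-\mu_0$.

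On $K$, equation (2) gives $\omega=1+\varepsilon(z-2\tau)+O(\varepsilon^2)$. By (K2), $\nu=(\tau-u)/2+O(\varepsilon^{3/4})$, so (K3) gives $\tau=u+O(\varepsilon^{3/4})$. Finally, $\mathbb E\xi=s\mu_1+(1-s)\mu_0$, and therefore

$$r=\nu+(1-s)(\omega-\mu_1+\mu_0)=\nu+\varepsilon(1-s)\big(z-P(\tau)\big)+O(\varepsilon^2).$$

This implies (4). ∎

Next we study the Gibbs chain. Since $\sigma(4x)=1/2+x+O(|x|^3)$, condition (K1) gives

$$\sigma(\langle a_i,\tilde h\rangle)=\tfrac12+\varepsilon\Big(\beta+\omega h_1+\sum_{j\ge2}y_jh_j\Big)+O(\varepsilon^3),\qquad i\in B_1,\ h\in[0,1]^m.\tag{5}$$

Define $G_j(h)=c_j+\sum_iW_{ij}\sigma(\langle a_i,\tilde h\rangle)$. For binary $h$, this equals $\mathbb E[I_j(v)\mid h]$. By (2), (5), (K1) and Lemma 5,

$$\begin{aligned}G_1(h)&=4\varepsilon^2n\,\omega\Big(\beta+\omega h_1+\sum_{j\ge2}y_jh_j-\tau\Big)+O(\varepsilon^4n)\\&=4\varepsilon^2n\Big(h_1-\frac{1+u}2+O(\varepsilon^{3/4})\Big).\end{aligned}\tag{6}$$

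Let $\alpha=2\sigma(1)-1=0.462\ldots$ For $j\ge2$ and binary $h$, we similarly have

$$G_j(h)=n\big(z_j+\alpha(2h_j-1)+O(\varepsilon)\big).\tag{7}$$

**Lemma 6.** *Let $\theta\in K$, and consider one Gibbs transition $h\to v\to h'$ from any $h$.*

*(a) We have $\mathbb P(h_1'\ne h_1)\le e^{-\varepsilon^2n/200}$, and $\mathbb P(h_j'\ne h_j)\le e^{-n/200}$ for $j\ge2$. Consequently, $h^0=h^1=\dots=h^k$ with probability $1-o_n(1)$, given any value of $h^0$.*

*(b) Suppose that $j\ge2$ and $z_j=1/3$. Then $\mathbb P(h'_j\ne h_j)$ is at most $e^{-n/4}$ if $h_j=1$, and at least $e^{-n/5}$ if $h_j=0$. For $z_j=-1/3$, the roles of 0 and 1 are exchanged.*

*(c) For every $g\in\{0,1\}^{m-1}$,*

$$\log\frac{p_\theta(h=(1,g))}{p_\theta(h=(0,g))}=-2\varepsilon^2n\big(u+O(\varepsilon^{3/4})\big).$$

*Proof.* By (6), (7), (K2) and (K4), $G_j(h)$ has the sign of $2h_j-1$. For $t\in[0,1]$ we have $\sigma(x)\le e^{tx}$, so Hoeffding's lemma gives

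$$\mathbb P(h_j'\ne h_j)\le\exp\Big(-t|G_j(h)|+\frac{t^2}8\sum_iW_{ij}^2\Big).\tag{8}$$

(a) For $j=1$, we have $|G_1|\ge0.3\,\varepsilon^2n$ and $\sum_iW_{i1}^2\le17\varepsilon^2n$. Take $t=1/20$ in (8). For $j\ge2$, we have $|G_j|\ge0.12\,n$ and $\sum_iW_{ij}^2\le4.1\,n$. Take $t=1/10$. The last claim follows from A2 and a union bound.

(b) If $h_j=1$, then $|G_j|\ge0.79\,n$, and we take $t=3/4$ in (8). If $h_j=0$, then $\mathbb E|I_j(v)|\le0.13\,n+O(\sqrt n)$. The lower bound follows from $\sigma(x)\ge e^{-|x|}/2$ and Jensen's inequality. The case $z_j=-1/3$ is symmetric.

(c) Up to a constant, $\log p_\theta(h)=\langle c,h\rangle+\sum_i\log(1+e^{\langle a_i,\tilde h\rangle})$. The derivative of this expression in $h_1$ is $G_1(h)$. Integrate (6) over $h_1\in[0,1]$. ∎

**Lemma 7.** *For each $\theta\in K$, there is a function $H\in\{0,1\}^m$ of $(\xi,\zeta)$ with the following properties.*

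*(a) $H_j=\zeta_j$ for $j\ge2$, and $\mathbb P(H_1\ne\mathbf 1\{\xi>\tau\})=O(\varepsilon^2)$.*

*(b) For every $h$, $\mathbb P(h^0=h)=\mathbb P(H=h)+O(\varepsilon^5)$, and both probabilities are at least $2^{-m}/10$.*

*(c) For every $j$ and every $i\in B_j$,*

$$\dot a_i=\mathbb E\big[\tilde H\,\big(x_j-\sigma(\langle a_i,\tilde H\rangle)\big)\big]+O(\varepsilon^5).$$

*Proof.* Let $\bar I_j=\mathbb E_{p_\star}[I_j(v)\mid\xi,\zeta]$ and $H_j=\mathbf 1\{\bar I_j>0\}$. By (2) and (K1),

$$\bar I_1=4\varepsilon^2n\,\omega(\xi-\tau)+O(\varepsilon^4n),\qquad\bar I_j=n\big(z_j+\alpha(2\zeta_j-1)+O(\varepsilon)\big)\quad(j\ge2).$$

The error in $\bar I_1$ comes only from the other blocks, so it does not depend on $\xi$. Since $f$ is bounded, (a) follows. For the same reason, $\min_j|\bar I_j|\ge n^{3/4}$ with probability $1-o_n(1)$. The conditional variance of each $I_j(v)$ is $O(n)$. Chebyshev's inequality therefore shows that $\mathbb P(h^0\ne H)=o_n(1)$ when $p=p_\star$.

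For general $p$, generate $h^0_j=\mathbf 1\{I_j(v^0)>Z_j\}$ with independent logistic variables $Z_j$. Given $Z$, the events $\{h^0=h\}$ and $\{h^0=h,\ v_i^0=1\}$ are intersections of at most $m+1$ half-spaces. By A1, replacing $p$ with $p_\star$ changes their probabilities by at most $\varepsilon^5$. This proves (b), since $\min\{s,1-s\}\ge1/10-O(\varepsilon^{3/4})$.

For (c), we use Lemma 6(a) twice:

$$\mathbb E[v_i^k\tilde h^k]=\mathbb E[v_i^k\tilde h^{k-1}]+o_n(1)=\mathbb E[\sigma(\langle a_i,\tilde h^0\rangle)\,\tilde h^0]+o_n(1).$$

Weight decay contributes $O(\varepsilon^5)$, so

$$\dot a_i=\mathbb E\big[\tilde h^0\big(v_i^0-\sigma(\langle a_i,\tilde h^0\rangle)\big)\big]+O(\varepsilon^5).$$

Now replace $p$ with $p_\star$, replace $h^0$ with $H$, and condition on $(\xi,\zeta)$. ∎

### A.2 Proof of Lemma 1

Put $\delta_i=a_i-a_i^\circ$. These vectors sum to zero over $B_1$, so Taylor's formula gives

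$$\frac1n\sum_{i\in B_1}\sigma(\langle a_i,\tilde H\rangle)=\sigma(\langle\bar a,\tilde H\rangle)+O(\varepsilon^8).$$

For $i\in B_j$ with $j\ge2$, we have $x_j=\sigma(\langle a_i^\circ,\tilde H\rangle)$ exactly. Hence Lemma 7(c) gives, for every $i$,

$$\dot\delta_i=-\mathbb E\big[\tilde H\big(\sigma(\langle a_i^\circ+\delta_i,\tilde H\rangle)-\sigma(\langle a_i^\circ,\tilde H\rangle)\big)\big]+O(\varepsilon^5).$$

The arguments of $\sigma$ lie in $[-2,2]$, where $\sigma'$ is bounded below. The vectors $\tilde h$ span $\mathbb R^{m+1}$, and each has probability at least $2^{-m}/10$. So for some $\kappa_m>0$ depending only on $m$,

$$\langle\delta_i,\dot\delta_i\rangle\le-\kappa_m\|\delta_i\|^2+O(\varepsilon^5)\|\delta_i\|.$$

This is negative when $\|\delta_i\|=\varepsilon^4$.

Next, average Lemma 7(c) over $B_1$, apply (5), and divide by $\varepsilon$:

$$4(\dot\beta,\dot\omega,\dot y_2,\dots,\dot y_m)=\mathbb E\Big[\tilde H\Big(\xi-\beta-\omega H_1-\sum_{j\ge2}y_j\zeta_j\Big)\Big]+O(\varepsilon^2).$$

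By Lemma 7(a), we may replace $H_1$ with $\mathbf 1\{\xi>\tau\}$ within the same error. Independence of $\xi,\zeta_2,\dots,\zeta_m$ then yields

$$4\dot\beta=r+O(\varepsilon^2),\qquad4\dot\omega=s\nu+O(\varepsilon^2),\qquad4\dot y_j=\frac r2-\frac{y_j}4+O(\varepsilon^2).\tag{9}$$

Together with (4), this proves the formulas for $\dot u$ and $\dot y_j$.

Finally, $|\dot c_1|\le1$, so $|\dot z|\le1/(2\varepsilon^2n)=o_n(1)$. Differentiating (2) and using (9), we obtain

$$\dot\tau=\frac{\dot z}{2\omega}-\frac{1+\varepsilon z}{2\varepsilon\omega^2}\,\dot\omega=-\frac{(1+\varepsilon z)s}{8\varepsilon\omega^2}\,\nu+O(\varepsilon).$$

The derivatives $\dot\beta$, $\dot\omega$ and $\dot y_j$ are all $O(\varepsilon^{3/4})$. Hence $\dot\nu=-A\nu/\varepsilon+O(\varepsilon^{3/4})$, where

$$A=\frac{d\mu_1}{d\tau}\cdot\frac{(1+\varepsilon z)s}{8\omega^2}=\frac s{16}+O(\varepsilon)\ge\frac1{200}.\qquad∎$$

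### A.3 Proof of Lemma 2

The bound on $|\dot z|$ was shown in Section A.2. For the signs, we start from

$$\dot c_j=\mathbb P(h_j^0=1,\,h_j^k=0)-\mathbb P(h_j^0=0,\,h_j^k=1).\tag{10}$$

Suppose that $j\ge2$ and $z_j=1/3$. By Lemma 6(b), the first probability in (10) is at most $ke^{-n/4}$. To bound the second, let the hidden state stay constant for $k-1$ transitions and let unit $j$ flip in the last one. Lemmas 6 and 7(b) give the lower bound $2^{-m}e^{-n/5}/20$. By A2, $\dot c_j<0$. The case $z_j=-1/3$ is symmetric.

Now take $j=1$ and $u\ge1/20$. Let $\Pi$ be the transition matrix of the hidden chain, which is reversible with respect to the hidden marginal of $p_\theta$. Write

$$q(h)=\mathbb P(h^0=h),\qquad\pi_g=\Pi^k\big((1,g),(0,g)\big).$$

By Lemma 6(a), the event that $h^k$ and $h^0$ differ in some coordinate $j\ge2$ has probability at most $mke^{-n/200}$. Applying reversibility to the remaining terms of (10) gives

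$$\dot c_1\ge\sum_{g\in\{0,1\}^{m-1}}\pi_g\Big[q(1,g)-q(0,g)\,\frac{p_\theta(h=(1,g))}{p_\theta(h=(0,g))}\Big]-mke^{-n/200}.$$

By Lemmas 6(c) and 7(b), each bracket is at least $2^{-m}/20$.

To bound $\pi_g$, let the hidden state stay constant for $k-1$ transitions and let only unit 1 flip in the last one. The hidden units are independent given $v$, and $|I_1(v)|=O(\varepsilon n)$ for every $v$. Lemma 6(a) therefore gives

$$\pi_g\ge\tfrac14\min_v\sigma(-I_1(v))\ge e^{-O(\varepsilon n)}.$$

For small $\varepsilon$ and large $n$, this dominates $mke^{-n/200}$. Thus $\dot c_1>0$, which means $\dot z<0$. For $u\le-1/20$, exchange the two states of unit 1. ∎

### A.4 Proof of Lemma 3

*Compactness and interior.* By Lemma 5, $|\tau|\le0.85$ and $|\omega-1|\le0.1$ on $K$. So $K$ stays away from the boundary of $\mathcal U$, and it is closed and bounded.

To find an interior point, take $a_i=a_i^\circ$, $y_j=z_j=0$ and $(u,z)=(1/2,0)$. Let $\tau$ vary, with $\omega$ given by (2). Then $\nu=(\tau-1/2)/2+O(\varepsilon)$, which vanishes for some $|\tau|<9/10$. At that point all the constraints are strict.

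*Invariance.* By Lemma 1, on $K$,

$$|z-P(u)|\ge\tfrac1{100}\quad\Longrightarrow\quad\operatorname{sign}\dot u=\operatorname{sign}(z-P(u))\ \text{ and }\ |\dot u|\ge\tfrac\varepsilon{4000}.\tag{11}$$

In this situation, $\dot z=O(\varepsilon^5)$ is negligible compared with $\dot u$.

We check that the flow crosses every active constraint strictly inward. For (K1)–(K3), this follows directly from Lemmas 1 and 2. The constraints (K4) and (K5), and the sign rules for $\dot u$ and $\dot z$, are symmetric under $(u,z)\mapsto(-u,-z)$. It therefore suffices to check five edges.

1. If $u=4/5$, then $z-P(u)\le1/5-P(4/5)<-0.04$, so $u$ decreases.
2. If $z=1/5$, then (K4) forces $u\ge1/3$, so $z$ decreases.
3. If $z-u/10=1/6$, then $-4/5\le u\le1/3$. Hence $z-P(u)\ge1/6-2/25-2/27>1/100$, so $z-u/10$ decreases.
4. If (K5) holds with equality and $z=1/30$, then $u\le-1/20$, so $z$ increases.
5. If (K5) holds with equality and $z+u/3=1/60$, then $|u|\le3/20$. Hence $z-P(u)=1/60-u^3>1/100$, so $z+u/3$ increases.

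An orbit through a boundary point of $K$ thus lies outside $K$ immediately before that point and in $\operatorname{int}K$ immediately after it. It follows that $\varphi_t(K)\subset\operatorname{int}K$ for all $t>0$.

*Rotation.* Consider the strip $K\cap\{|u|\le1/20\}$. There, either alternative in (K5) implies $|z+u/3|\ge1/60$. So $z-P(u)$ has the sign of $z+u/3$, and

$$|z-P(u)|\ge\tfrac1{60}-\tfrac1{8000}.\tag{12}$$

By (11), the strip splits into two disjoint compact parts. On the upper part $\dot u\ge\varepsilon/4000$, and on the lower part $\dot u\le-\varepsilon/4000$. On $K_\pm$ we have $\dot z\ne0$. Hence $F$ has no zero in $K$.

On the compact set $K_-$, $\dot z$ is bounded below by a positive constant, so every orbit eventually leaves $K_-$. It can leave only at $u=-1/20$ with $\dot u\ge0$, that is, into the upper part of the strip. It then crosses the strip and enters $\{u>1/20\}$. In the same way, an orbit in $K_+$ eventually enters $\{u<-1/20\}$. An orbit starting in the strip enters one of these two regions.

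Thus every orbit in $K$ visits both open regions. Continuity of the flow and compactness of $K$ give a uniform time $T$. ∎

### A.5 Proof of Lemma 4

On $K_+$, Lemma 6(c) gives $p_\theta(h_1=1)\le e^{-\varepsilon^2n/20}$. Since $\beta=(u-1)/2\le-1/10$, equation (5) shows that, given any $h$ with $h_1=0$, each unit in $B_1$ has mean at most $1/2-\varepsilon/20$. By Hoeffding's inequality,

$$M(\theta)\le e^{-\varepsilon^2n/20}+e^{-\varepsilon^2n/200}<e^{-\varepsilon^3n}.$$

On $K_-$, the same argument applies with $p_\theta(h_1=0)\le e^{-\varepsilon^2n/20}$ and $\beta+\omega\ge1/10-O(\varepsilon)$.

For the gradient, recall that

$$\partial_{c_j}V=p_\theta(h_j=1)-\mathbb P(h_j^0=1),\qquad\partial_{b_i}V=\mathbb E_{p_\theta}v_i-\mathbb E_pv_i .$$

Suppose that $\|\nabla V(\theta)\|\le\varepsilon^3$ at some $\theta\in K$. By Lemma 7,

$$p_\theta(h_1=1)=s+O(\varepsilon^2),\qquad p_\theta(h_j=1)=\tfrac12+O(\varepsilon^2)\quad(j\ge2).$$

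The first identity keeps $p_\theta(h_1=1)$ away from 0 and 1, which excludes $K_+$ and $K_-$. So $|u|<1/20$, and (12) holds.

For $i\in B_1$, A1 gives $\mathbb E_pv_i=1/2+\varepsilon\mathbb E\xi+O(\varepsilon^5)$. Averaging (5) under $p_\theta$ then gives $\partial_{b_i}V=-\varepsilon r+O(\varepsilon^3)$. By (4) and (12),

$$|\partial_{b_i}V|\ge\varepsilon^2/200>\varepsilon^3,$$

which is a contradiction. ∎
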